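\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\aGW}{\alpha_{\mathrm{GW}}}
\newcommand{\Pb}[1]{\textnormal{\textsf{#1}}}
\DeclareMathOperator{\fc}{fc_{SDP}}
\DeclareMathOperator{\psd}{rk_{psd}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\sep}{sep}

\title{Optimal inapproximability for semidefinite extended formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Pokutta and Roy showed that semidefinite programs of polynomial size approximate neither \Pb{MaxCut} within $15/16+\eps$, nor \Pb{SparsestCut} with a supply graph of bounded treewidth within $16/15-\eps$. We replace these factors by the optimal ones, $\aGW+\eps$ and $2-\eps$, where $\aGW=0.878\ldots$ is the Goemans--Williamson constant. The results are unconditional and hold up to size $2^{n^{\Omega(1)}}$. They follow from SDP-hardness of \Pb{UniqueGames}, which we obtain by adapting OpenAI's recent NP-hardness reduction, and which also excludes every constant factor for \Pb{BalancedSeparator}.

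We further show that \Pb{Matching} on some $3$-regular graphs with $n$ vertices requires size $2^{\Omega(n)}$. This answers a question of Braun, Pokutta and Roy, for semidefinite as well as linear programs.
\end{abstract}

\section{Introduction}

The semidefinite program of Goemans and Williamson \cite{GW} has size $n$ and approximates \Pb{MaxCut} within $\aGW$. It is natural to ask whether some larger program does better. NP-hardness does not settle this question: it says nothing unless $\mathrm P\ne\mathrm{NP}$, and an extended formulation may have arbitrary real coefficients and an objective that depends on the instance in an arbitrary way.

Braun, Pokutta and Roy \cite{BPR} developed a reduction mechanism for extended formulations and derived unconditional bounds for several cut problems. Their SDP factors are far from the known upper bounds. For \Pb{BalancedSeparator} they obtained no SDP bound, because SDP-hardness of \Pb{UniqueGames} was missing. They also proved an LP bound of $2^{\Omega(\sqrt n)}$ for \Pb{Matching} on $3$-regular graphs, and asked whether bounded-degree graphs can force $2^{\Omega(n)}$. We supply the missing base problem, deduce optimal factors, and answer the question.

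\subsection*{Related Work}

Lower bounds for approximating constraint satisfaction problems are due to \cite{CLRS,KMR} for LPs, and to Lee, Raghavendra and Steurer \cite{LRS} for SDPs. The mechanism of \cite{BPR}, which extends \cite{BPZ}, transfers them to other problems. Kothari and Lin \cite{KL} recently raised the quasipolynomial SDP bound for \Pb{Max-3-XOR} to $2^{\Omega(n/\log^2n)}$, and Pelleriti and Pokutta \cite{PP} obtained $2^{\Omega(n)}$. Inserting these bounds into \cite{BPR} improves the sizes there, but not the factors. For particular SDP relaxations, optimal gaps for \Pb{UniqueGames} and \Pb{MaxCut} have long been known; see \cite{KV}.

OpenAI proved the Unique Games Conjecture \cite{OUG}, building on \cite{KS,KMS17,DKKMS,BKS,KMS}, and gave a direct proof of optimal NP-hardness for \Pb{MaxCut} \cite{OMC}. Section~\ref{sec:ug} owes its gadget and its whole soundness strategy to \cite{OUG}. What we add is a version of that reduction which is valid for formulations. The subsequent graph constructions are those of Khot, Kindler, Mossel and O'Donnell \cite{KKMO} and of Gupta, Talwar and Witmer \cite{GTW}.

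For \Pb{Matching} on $K_n$, the bound $2^{\Omega(n)}$ is due to Rothvo{\ss} \cite{Rot} for LPs and to OpenAI \cite{OPM} for SDPs. Through the reduction in \cite{BPR}, these statements give $2^{\Omega(\sqrt n)}$ on $3$-regular graphs. We follow the plan of \cite{OPM}, which realizes a parity system on an expander by cells of vertices and applies Grigoriev's functional \cite{Gri}. The idea of factoring an averaged psd-valued function with little weight in high degrees comes from \cite{OPM,KL}. We prove the version that we need from scratch.

\subsection*{Contribution}

\begin{description}
\item[A new base hard problem.] \Pb{UniqueGames} with completeness near $1$ and soundness near $0$ requires SDPs of size $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:ug}). The reduction uses one vertex set for all instances, maps assignments to labelings without seeing the instance, and has an error term of small nonnegative rank.

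\item[Optimal factors for cut problems.] The same size is needed to beat $\aGW$ for \Pb{MaxCut} (Theorem~\ref{thm:mc}), to beat $2$ for \Pb{SparsestCut} in bounded treewidth (Theorem~\ref{thm:sc}), or to reach any constant for \Pb{BalancedSeparator} (Theorem~\ref{thm:bs}). In particular, these gaps survive $n^{\Omega(1)}$ rounds of the Lasserre hierarchy. For supply graphs of treewidth $2$ we improve $16/15$ to $1/\aGW=1.138\ldots$, which we do not claim to be optimal.

\item[A tight bound for sparse matching.] Perfect matching polytopes of $3$-regular graphs have linear and semidefinite extension complexity $2^{\Theta(n)}$ in the worst case (Theorem~\ref{thm:pm}).
\end{description}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
Problem & In \cite{BPR} & Here (SDP) & Remark\\\hline
\Pb{MaxCut} & $15/16+\eps$, SDP & $\aGW+\eps$ & optimal\\
\Pb{SparsestCut}, $\mathrm{tw(supply)}=O(1)$ & $16/15-\eps$, SDP & $2-\eps$ & optimal\\
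\Pb{SparsestCut}, $\mathrm{tw(supply)}=2$ & $16/15-\eps$, SDP & $1/\aGW-\eps$ &\\
\Pb{BalancedSeparator} & any constant, LP & any constant & $\mathrm{tw(demand)}=1$\\
\Pb{Matching}, $3$-regular & size $2^{\Omega(\sqrt n)}$, LP & size $2^{\Omega(n)}$ & optimal
\end{tabular}
\caption{The first four rows list inapproximability factors, which hold here up to size $2^{n^{\Omega(1)}}$.}
\end{table}

\subsection*{Outline}

Section~\ref{sec:pre} fixes the model and states the results we quote. Section~\ref{sec:ug} treats \Pb{UniqueGames}, and Sections~\ref{sec:mc} and~\ref{sec:sc} derive the bounds for cut problems. Section~\ref{sec:pm}, on \Pb{Matching}, is independent of Sections~\ref{sec:ug}--\ref{sec:sc}.

\section{Preliminaries}\label{sec:pre}

\subsection{Formulations and slack matrices}

We work in the model of \cite{BPZ,BPR}. Consider a maximization problem with guarantees $C,S$. An instance $I$ is \emph{sound} if $\OPT(I)\le S(I)$. An \emph{SDP formulation} of size $r$ consists of an affine slice of the cone of psd $r\times r$ matrices, a point of the slice for every feasible solution, and an affine function for every sound instance $I$. This function must equal $\val_I$ at the chosen points and be at most $C(I)$ on the slice. For minimization the inequalities are reversed. The least size is denoted by $\fc(\mathcal P,C,S)$. LPs are the diagonal special case.

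The \emph{slack matrix} $M$ has a row for each sound instance and a column for each solution. Its entries are $C(I)-\val_I(x)$ for maximization and $\val_I(x)-C(I)$ for minimization. When a ratio $\val^n/\val^d$ is minimized, numerator and denominator are linearized separately, and $M$ has the rows $\val^n_I-C(I)\val^d_I$ and $\val^d_I$. In every case the factorization theorems of \cite[Sections 2 and 4]{BPR} give
\begin{equation}\label{eq:fact}
\psd M-1\le\fc(\mathcal P,C,S)\le\psd M.
\end{equation}
Here $\psd M$ is the least $r$ for which $M(I,x)=\tr(B_IA_x)$ with psd $r\times r$ matrices $B_I,A_x$.

A family of problems on $n$ variables or vertices is \emph{$(C,S)$-hard} if, for some $\gamma>0$, its complexity is at least $2^{n^\gamma}$ for all large $n$. The inapproximability factor is $S/C$. All our families can be padded with unused vertices, so a polynomial increase of $n$ affects only $\gamma$.

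\subsection{Optimization problems}

\begin{description}
\item[\Pb{Max-3-XOR}.] An instance is a list of equations over $\F$, each in three distinct variables out of $n$. We maximize the fraction of satisfied equations.

\item[\Pb{UniqueGames}$(n,q)$.] There are $n$ left and $n$ right vertices. An instance is a probability distribution on constraints $(u,v,\psi)$, where $u$ is a left vertex, $v$ is a right vertex and $\psi$ permutes $[q]$. We maximize $\Pr[\sigma(u)=\psi(\sigma(v))]$ over labelings $\sigma$. Parallel constraints are allowed, and regularity is not required.

\item[\Pb{MaxCut}$(G)$.] The instances are the induced subgraphs $H$ of a fixed graph $G$. We maximize the number of edges of $H$ cut by $X\subseteq V(G)$. Guarantees are written as fractions of $|E(H)|$. In \Pb{WeightedMaxCut}, an instance is instead a probability distribution $w$ on pairs of distinct elements of $[n]$, and the value $w(X)$ is the probability that $X$ separates the pair.

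\item[\Pb{SparsestCut}$(n,k)$.] An instance assigns nonnegative capacities and demands to the pairs in $[n]$. The pairs of positive capacity must form a graph of treewidth at most $k$, the supply graph. We minimize the ratio of separated capacity to separated demand, read as $\infty$ if no demand is separated.

\item[\Pb{BalancedSeparator}$(n,d)$.] A demand function $d$ on unordered pairs is fixed. The solutions are the cuts separating at least a quarter of the total demand. An instance is a capacity function, and we minimize the separated capacity.
\end{description}

\subsection{Local reductions}

For functions on $[q]^n$, write $f\sqsupseteq g$ if $f-g$ is a sum of nonnegative functions, each depending on at most $t$ coordinates. Both $q$ and $t$ will always be independent of $n$ and of the instance. The following is a special case of \cite[Theorem 3.2]{BPR}.

\begin{lemma}\label{lem:red}
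Let $\mathcal P_1$ be a $(c_1,s_1)$-hard maximization problem with solution set $[q]^n$. Suppose that $I\mapsto I^*$ and $x\mapsto x^*$ map its instances and its solutions, separately, to those of a maximization problem $\mathcal P_2$ on $n^{O(1)}$ vertices. Assume that for a constant $a>0$ and all sound $I$,
\[
\OPT(I^*)\le s_2,\qquad \val_{I^*}(x^*)\sqsupseteq c_2+a(\val_I(x)-c_1).
\]
Then $\mathcal P_2$ is $(c_2,s_2)$-hard.
\end{lemma}

\begin{proof}
We have $a(c_1-\val_I(x))=c_2-\val_{I^*}(x^*)+R(I,x)$, where every row of $R$ is a nonnegative combination of the at most $(nq)^t$ indicators of assignments to $t$ coordinates. Thus $\psd R\le(nq)^t$. The claim follows from subadditivity of psd rank and \eqref{eq:fact}.
\end{proof}

\subsection{Base hard problem and analytic tools}

\begin{theorem}[{\cite[Theorem 2.1]{KL}; see also \cite[Main Theorem 3]{PP}}]\label{thm:xor}
For fixed $1/2<s<c<1$ we have $\fc(\Pb{Max-3-XOR},c,s)\ge2^{\Omega(n/\log^2n)}$.
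\end{theorem}

\begin{theorem}[Latent alphabet gadget, \cite{OUG}]\label{thm:gadget}
For every $p>0$ there is an integer $r_0$ with the following property. For every binary vector space $K$ of sufficiently large finite dimension, there are a finite binary space $V\supseteq K$, a map $\Phi\colon V\to K$ and a distribution $\nu_0$ on $V$ such that
\begin{enumerate}
\item $\Phi(v+\kappa)=\Phi(v)+\kappa$ for all $v\in V$ and $\kappa\in K$;
\item $\Pr[\Phi(v+a)\ne\Phi(v)]\le p$ for uniform $v$ and independent $a\sim\nu_0$;
\item $\Pr_{a\sim\nu_0}[La\ne0]\ge1/8$ for every linear map $L$ on $V$ with $\operatorname{rank}L|_K\ge r_0$.
\end{enumerate}
\end{theorem}

For binary spaces $E,K$, a \emph{$d$-restriction} of $\operatorname{Hom}(E,K)$ is a coset of a subgroup of the form $\{M: M|_Y=0,\ \operatorname{im}M\subseteq K'\}$, where $\dim Y\le d$ and $\operatorname{codim}K'\le d$.

\begin{theorem}[{Shortcode expansion, \cite{KMS,BKS}; see \cite[Theorem 1.6]{EKL}}]\label{thm:kms}
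For every $\eta>0$ there are $d\in\mathbb N$ and $\alpha>0$ such that the following holds when $\dim K$ is large enough and $\dim E$ is large enough in terms of $\dim K$. If $A\subseteq\operatorname{Hom}(E,K)$ has density at most $\alpha$ in every $d$-restriction, then
\[
\Pr[M\in A,\ M+l\kappa\in A]\le\eta\Pr[M\in A]
\]
for independent uniform $M$, $l\in E^*$ and $\kappa\in K$.
\end{theorem}

In the \emph{equation--variable game} of a \Pb{Max-3-XOR} instance, Alice receives a random equation and returns one of its four solutions. Bob receives a random variable of that equation and returns a bit. They win if they agree on the variable. If $\OPT\le3/4$, the value of the game is at most $11/12$. By Raz's theorem \cite{Raz}, its $t$-fold parallel repetition then has value at most $\vartheta^t$, for an absolute constant $\vartheta<1$.

For $f\colon\{\pm1\}^q\to[-1,1]$, put $\Inf_i^{\le d}(f)=\sum_{S\ni i,\,|S|\le d}\hat f(S)^2$. For $\pm1$-valued $f$, the total influence $\Inf(f)$ is the expected number of coordinates whose flip changes $f$. Finally, let
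\[
s(c)=\frac{\arccos(1-2c)}{\pi},\qquad\text{so that}\qquad \aGW=\min_{1/2<c<1}\frac{s(c)}c.
\]

\begin{theorem}[Majority is Stablest, \cite{MOO}, in the form of \cite{KKMO}]\label{thm:mis}
For $c\in(1/2,1)$ and $\eps>0$ there are $d\in\mathbb N$ and $\tau>0$ such that the following holds for all $q$. Let $x\in\{\pm1\}^q$ be uniform, and obtain $y$ by flipping each coordinate independently with probability $c$. If $g\colon\{\pm1\}^q\to[-1,1]$ has $\max_i\Inf_i^{\le d}(g)\le\tau$, then $(1-\E g(x)g(y))/2\le s(c)+\eps$.
\end{theorem}

\begin{theorem}[\cite{Fri}]\label{thm:fri}
For all $L,\eps>0$ there is $j$ such that every $f\colon\{\pm1\}^q\to\{\pm1\}$ with $\Inf(f)\le L$ is within $L^2$-distance $\eps$ of a $\pm1$-valued function of at most $j$ coordinates.
\end{theorem}

\section{SDP hardness of \Pb{UniqueGames}}\label{sec:ug}

\begin{theorem}\label{thm:ug}
For all $\eps,\delta\in(0,1/10)$ and every sufficiently large power of two $q$, the problem \Pb{UniqueGames}$(n,q)$ is $(1-2\eps,3\delta)$-hard.
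\end{theorem}

We use a bipartite variant of the test in \cite{OUG}. By amplifying the gadget first, we reach small soundness without rounding or repeating the resulting game. Since the test has changed, we prove its soundness in full.

\subsection{The reduction}

\begin{lemma}\label{lem:amp}
For all $\eps,\delta>0$ there is $r$ such that, for every large enough $K$, there are $V$, $\Phi$ and a distribution $\nu$ that satisfy items 1 and 2 of Theorem~\ref{thm:gadget} with $p=\eps$, and
\[
\Pr_{a\sim\nu}[La=0]\le\delta^3\qquad\text{whenever }\operatorname{rank}L|_K\ge r.
\]
\end{lemma}

\begin{proof}
Choose $t$ with $(15/16)^t\le\delta^3$. Apply Theorem~\ref{thm:gadget} with $p=\eps/t$, and put $r=r_0+t$. Let $\nu$ be the law of $a=\sum_{i\le t}b_ia_i$, with independent $a_i\sim\nu_0$ and fair bits $b_i$. Item 2 follows by a union bound.

Let $W_i$ be the span of $La_1,\dots,La_i$. The map $L$ modulo $W_i$ has rank at least $r_0$ on $K$. Hence, given $a_1,\dots,a_i$, we have $La_{i+1}\notin W_i$ with probability at least $1/8$. Given all the $a_i$, the vector $La$ is uniform on $W_t$. So $\Pr[La=0]=\E\,2^{-\dim W_t}\le(15/16)^t$.
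\end{proof}

The constants are chosen in the following order. Take $r$ from Lemma~\ref{lem:amp}, and take $d,\alpha$ from Theorem~\ref{thm:kms} for $\eta=2^{-r}\delta^3$. Let $K$ be large enough for both statements, with $q=|K|$ satisfying $2^d/q\le\alpha\delta/2$. Fix $V,\Phi,\nu$, and put $\tau=\alpha\delta/(2q^d)$. Last, take a large integer $k$ and put $\beta=k^{-2/3}$. In this section $o(1)$ refers to $k\to\infty$, uniformly in $n$, the instance and the labeling.

A \emph{question} is a tuple $O=(o_1,\dots,o_k)$. Each entry is either one of the $n$ variables or one of the $2\binom n3$ possible equations. Let $Z_o=\F$ for a variable $o$. For an equation $o$, let $Z_o$ be its plane of solutions, with its first two variables as coordinates. Put $Z_O=\prod_iZ_{o_i}$; no consistency between positions is imposed. Write $\Aff(O,W)$ for the space of affine maps from $Z_O$ to $W$.

The space $K$ acts on $\Aff(O,V)$ by adding constants. There is one right vertex for each question $O$ and each orbit of this action. The left vertices are defined in the same way, using only the questions $U$ that consist of equations. These $n^{O(k)}$ vertices do not depend on the instance. We fix a representative of each orbit. A labeling by $K$ then amounts to functions $f_U\colon\Aff(U,V)\to K$ on the left and $g_O\colon\Aff(O,V)\to K$ on the right with
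\begin{equation}\label{eq:fold}
f_U(P+\kappa)=f_U(P)+\kappa,\qquad g_O(R+\kappa)=g_O(R)+\kappa\qquad(\kappa\in K).
\end{equation}

For an instance $I$ of \Pb{Max-3-XOR}, a constraint of $I^*$ is sampled as follows.
\begin{enumerate}
\item Let $U$ consist of $k$ independent random equations of $I$.
\item Obtain $O$ by replacing each equation, independently with probability $\beta$, by a random one of its variables. Let $\pi\colon Z_U\to Z_O$ be the projection.
\item Choose $R\in\Aff(O,V)$ and $l\in\Aff(U,\F)$ uniformly, and choose $a\sim\nu$. With $P=R\circ\pi$, require
\[
f_U(P+la)=g_O(R).
\]
\end{enumerate}
By \eqref{eq:fold}, this prescribes the difference of two labels, so it is a permutation constraint.

An assignment $x\in\F^n$ determines a point $x_O\in Z_O$, whose coordinates are read from $x$. This is defined even if $x$ violates equations of $O$. The labeling $x^*$ is
\[
f_U(P)=\Phi(P(x_U)),\qquad g_O(R)=\Phi(R(x_O)).
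\]
It satisfies \eqref{eq:fold} and does not depend on $I$.

\begin{lemma}[Completeness]\label{lem:comp}
$\val_{I^*}(x^*)\sqsupseteq1-\eps-k(1-\val_I(x))$.
\end{lemma}

\begin{proof}
Let $p_U(x)$ be the probability, given $U$, that $x^*$ satisfies the constraint. If $x$ satisfies every equation of $U$, then $\pi(x_U)=x_O$. The constraint then reads $\Phi(v+l(x_U)a)=\Phi(v)$, where $v=R(x_O)$ is uniform and independent of $l,a$. In this case $p_U(x)\ge1-\eps$. Therefore
\[
p_U(x)-(1-\eps)+\#\{i: x\text{ violates the $i$th equation of }U\}
\]
is nonnegative for all $x$. It depends on at most $3k$ variables. Now average over $U$.
\end{proof}

\subsection{Soundness}

Fix $I$ with $\OPT(I)\le3/4$, and fix any labeling $(f_U),(g_O)$. The \emph{uniform law} of $(U,P)$ draws $U$ as above and then $P$ uniformly from $\Aff(U,V)$.

\begin{lemma}\label{lem:cover}
The law of $(U,R\circ\pi)$ has total variation distance $o(1)$ from the uniform law.
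\end{lemma}

\begin{proof}
Fix $U$. The constant term of $R\circ\pi$ is uniform and independent of its $k$ linear parts, which are independent elements of $V^2$. Relative to the uniform distribution, each linear part has density $1-\beta+\beta\rho$ for some density $\rho\le|V|^2$. This has second moment at most $1+\beta^2|V|^2$. So the $\chi^2$-divergence is at most $(1+\beta^2|V|^2)^k-1=o(1)$.
\end{proof}

Define
\[
h_U(P)=\Pr[g_O(R)=0\mid U,\ R\circ\pi=P].
\]
Every $P$ has positive probability, because $O=U$ is possible. The sampling is invariant under $R\mapsto R+\kappa$, so \eqref{eq:fold} gives
\begin{equation}\label{eq:sum}
\sum_{\kappa\in K}h_U(P+\kappa)=1.
\end{equation}
For a subspace $K'\le K$, call $(U,P)$ \emph{$K'$-heavy} if some linear functional $\Xi$ on $\Aff(U,K')$, not identically zero on the constant maps, satisfies
\begin{equation}\label{eq:heavy}
\Bigl|\E_{Q\in\Aff(U,K')}\,h_U(P+Q)(-1)^{\Xi(Q)}\Bigr|\ge\tau.
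\end{equation}
This depends only on $U$ and the coset $P+\Aff(U,K')$. Call $(U,P)$ \emph{heavy} if it is $K'$-heavy for some $K'$.

\begin{lemma}\label{lem:heavy}
Under the uniform law, $(U,P)$ is heavy with probability $o(1)$.
\end{lemma}

\begin{proof}
It suffices to bound the probability $p$ of being $K'$-heavy for one $K'$. Let $\bar R\in\Aff(O,V/K')$ be the reduction of $R$ modulo $K'$. Consider the game in which Alice receives $(U,\bar R\circ\pi)$ and Bob receives $(O,\bar R)$. They answer $z\in Z_U$ and $z'\in Z_O$, and they win if $\pi(z)=z'$. We estimate its value from both sides.

\emph{Upper bound.} Call position $i$ \emph{clean} if $o_i$ is a variable and the $i$th linear part of $\bar R$ is zero. Positions are clean independently, each with probability at least $\beta/|V|$. Condition on the set of clean positions, on the constant term of $\bar R$, and on the entries of $U$ and $O$ and the linear parts of $\bar R$ at all other positions. This fixes the coefficients of both $\bar R$ and $\bar R\circ\pi$. The clean positions still carry independent question pairs of the equation--variable game. By parallel repetition, the value is at most
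\[
\E\,\vartheta^{\#\mathrm{clean}}\le\bigl(1-(1-\vartheta)\beta/|V|\bigr)^k=o(1).
\]

\emph{Lower bound.} A functional $\Xi$ on $\Aff(O,K')$ that is nonzero on the constants determines a point $z(\Xi)\in Z_O$, as follows. Take the first $\kappa\in K'$, in a fixed order, with $\Xi(\kappa)=1$. The linear functional $l\mapsto\Xi(l\kappa)$ on $\Aff(O,\F)$ sends $1$ to $1$, so it is evaluation at a unique point $z(\Xi)$.

Alice knows the coset $P+\Aff(U,K')$. For each $K'$-heavy coset she fixes a functional $\Xi$ satisfying \eqref{eq:heavy} and answers $z(\Xi)$. Bob knows the coset $R+\Aff(O,K')$. He expands the indicator of $g_O=0$ on this coset in characters. He picks each functional $\Xi'$ with probability at least its squared coefficient, which Parseval's identity permits, and answers $z(\Xi')$. In all undefined cases the answers are arbitrary. If $\Xi'$ is the functional $Q\mapsto\Xi(Q\circ\pi)$, then both players use the same $\kappa$, so $z(\Xi')=\pi(z(\Xi))$ and they win.

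On each $K'$-heavy coset, let $\phi(U,\cdot)$ be Alice's character, with the sign that makes its correlation with $h_U$ positive. Put $\phi=0$ elsewhere. By Lemma~\ref{lem:cover},
\[
\E\bigl[1_{g_O(R)=0}\,\phi(U,R\circ\pi)\bigr]
=\E\bigl[h_U(R\circ\pi)\,\phi(U,R\circ\pi)\bigr]\ge\tau p-o(1).
\]
Given $(U,O,\bar R)$, the map $R$ is uniform on Bob's coset. The conditional expectation of the left-hand integrand is therefore either zero or, up to sign, Bob's coefficient at $Q\mapsto\Xi(Q\circ\pi)$. By Cauchy--Schwarz, the square root of the winning probability is at least $\tau p-o(1)$. Together with the upper bound, this gives $p=o(1)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $k$ is large enough, then $\OPT(I^*)\le3\delta$.
\end{lemma}

\begin{proof}
Fix $U$. On functions on $\Aff(U,V)$, with the uniform measure, define $NF(P)=\E F(P+la)$, where $l$ is uniform and $a\sim\nu$. Define $N_0$ in the same way with $a$ uniform in $K$. For a functional $\Xi$ on $\Aff(U,V)$, let $L_\Xi$ be the linear map sending $a$ to the functional $l\mapsto\Xi(la)$. The character $(-1)^\Xi$ has eigenvalue $\Pr_\nu[L_\Xi a=0]$ under $N$, and eigenvalue $2^{-\operatorname{rank}L_\Xi|_K}$ under $N_0$. Lemma~\ref{lem:amp} thus gives
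\begin{equation}\label{eq:op}
N^2\preceq N\preceq\delta^3\,\mathrm{Id}+2^rN_0.
\end{equation}

Let $A_U$ be the set of $P$ such that $h_U(P)>\delta$ and $(U,P)$ is not heavy. By \eqref{eq:sum}, its density is at most $1/(\delta q)$. Each coset of $\Aff(U,K)$ is a translate of $\operatorname{Hom}(\F^{2k+1},K)$. We claim that $A_U$ has density at most $\alpha$ in every $d$-restriction of such a coset.

A restriction that meets $A_U$ has the form $P+\Gamma$ with $P\in A_U$. Here $\Gamma$ is a subgroup of index at most $q^d$ in $\Aff(U,K')$, and $|K'|\ge q/2^d$. The average of $h_U$ on $P+\Gamma$ is the sum of the Fourier coefficients appearing in \eqref{eq:heavy}, over the at most $q^d$ functionals that vanish on $\Gamma$. The functionals that also vanish on the constants contribute the average of $h_U$ on $P+\Gamma+K'$, which is at most $1/|K'|$ by \eqref{eq:sum}. Every other functional contributes less than $\tau$. So the average is at most $2^d/q+q^d\tau\le\alpha\delta$. As $h_U>\delta$ on $A_U$, the claim follows.

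Applying Theorem~\ref{thm:kms} in each coset gives $\langle1_{A_U},N_01_{A_U}\rangle\le\eta/(\delta q)$. By \eqref{eq:op},
\[
\|N1_{A_U}\|_2^2\le2\delta^2/q.
\]

Let $S_U=f_U^{-1}(0)$, a set of density $1/q$. By \eqref{eq:fold}, the value of the labeling is $q$ times the probability that both sides of the constraint are zero. By Lemma~\ref{lem:cover}, it is at most $q\,\E_U\langle N1_{S_U},h_U\rangle+o(1)$. Outside the heavy pairs we have $h_U\le\delta+1_{A_U}$. Lemma~\ref{lem:heavy} and Cauchy--Schwarz now bound the value by
\[
\delta+q\,\E_U\langle1_{S_U},N1_{A_U}\rangle+o(1)\le(1+\sqrt2)\delta+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ug}]
Fix $k$ as in Lemma~\ref{lem:sound}. By Theorem~\ref{thm:xor}, \Pb{Max-3-XOR} is $(1-\eps/k,3/4)$-hard. Lemmas~\ref{lem:comp} and~\ref{lem:sound} verify the hypotheses of Lemma~\ref{lem:red} with $a=k$, $c_2=1-2\eps$ and $s_2=3\delta$.
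\end{proof}

\section{Optimal SDP hardness of \Pb{MaxCut}}\label{sec:mc}

We keep the setting of \cite[Theorem 7.1]{BPR}, where the instances are unweighted induced subgraphs of one graph.

\begin{theorem}\label{thm:mc}
For every $c\in(1/2,1)$ and all small $\eps>0$ there is $\gamma>0$ such that, for all large $n$, some graph $G$ on $n$ vertices satisfies
\[
\fc\Bigl(\Pb{MaxCut}(G),\ c-\eps,\ \frac{\arccos(1-2c)}\pi+\eps\Bigr)\ge2^{n^\gamma}.
\]
In particular, every fixed factor better than $\aGW$ requires size $2^{n^{\Omega(1)}}$.
\end{theorem}

We use the long code construction of \cite{KKMO}. Given an instance of \Pb{UniqueGames}$(n,q)$, let $\Omega$ be the set of pairs $(v,x)$, with $v$ a right vertex and $x\in\{\pm1\}^q$. For $c\in(1/2,1]$, define a distribution $w_c$ on pairs in $\Omega$ as follows. Draw $u$ from its marginal, and draw two constraints $(u,v,\psi)$ and $(u,v',\psi')$ independently given $u$. Draw a uniform $x$, and obtain $y$ by flipping each coordinate with probability $c$. Output $(v,x\circ\psi)$ and $(v',y\circ\psi')$.

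A cut $X\subseteq\Omega$ is a family of functions $f_v\colon\{\pm1\}^q\to\{\pm1\}$. With $g_u(x)=\E[f_v(x\circ\psi)\mid u]$, we have
\begin{equation}\label{eq:cut}
w_c(X)=\tfrac12\bigl(1-\E g_u(x)g_u(y)\bigr).
\end{equation}
A labeling $\sigma$ is mapped to the cut $\sigma^*$ given by $f_v(x)=x_{\sigma(v)}$.

\begin{lemma}[Completeness]\label{lem:dict}
$w_c(\sigma^*)\sqsupseteq c-2(1-\val(\sigma))$.
\end{lemma}

\begin{proof}
Fix the two constraints. If $\sigma$ satisfies both, the pair is separated with probability $c$. So this probability is always at least $c$ minus the number of violated constraints among the two. The difference depends on at most three labels. Now average.
\end{proof}

\begin{lemma}[Soundness, \cite{KKMO}]\label{lem:dec}
If the game has optimum at most $\delta$, then every cut satisfies $\Pr_u[\max_i\Inf_i^{\le d}(g_u)>\tau]\le4d\delta/\tau^2$, for all $d\ge1$ and $\tau>0$.
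\end{lemma}

\begin{proof}
Label each such $u$ by a maximizing coordinate $i$. By convexity of influences, given $u$ we have $\Inf^{\le d}_{\psi^{-1}(i)}(f_v)\ge\tau/2$ with probability at least $\tau/2$. Each $f_v$ has at most $2d/\tau$ coordinates of such influence; label $v$ by a random one, if any exists. A constraint at such a vertex $u$ is then satisfied with probability at least $\tau^2/(4d)$.
\end{proof}

\begin{lemma}\label{lem:wmc}
For $c\in(1/2,1)$ and all small $\eps>0$, \Pb{WeightedMaxCut} is $(c-\eps,s(c)+\eps)$-hard.
\end{lemma}

\begin{proof}
Take $d,\tau$ from Theorem~\ref{thm:mis}, and take a small $\delta\le\eps\tau^2/(4d)$. By Theorem~\ref{thm:ug}, \Pb{UniqueGames}$(n,q)$ is $(1-\eps,\delta)$-hard for arbitrarily large $q$. For a sound game, \eqref{eq:cut} and Lemma~\ref{lem:dec} give $w_c(X)\le s(c)+2\eps$ for every $X$.

The two sampled vertices coincide with probability at most $c^q$. Condition $w_c$ on their being distinct. This multiplies all cut values by a common factor between $1$ and $1/(1-c^q)$. So Lemma~\ref{lem:dict} remains valid, and for large $q$ the optimum is at most $s(c)+3\eps$. Lemma~\ref{lem:red} gives $(c-2\eps,s(c)+3\eps)$-hardness. Rescale $\eps$.
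\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
We first remove weights and large degrees by sampling, in the manner of \cite{Tre}. Let $w$ be a weighted instance on $[n]$. Put
\[
\mu_i=\tfrac12\sum_jw_{ij},\qquad L=n^3,\qquad b=\lceil\eps^{-2}\rceil,\qquad \Delta=\lceil16b/\eps\rceil.
\]
Give vertex $i$ a set of $n_i=\lceil L\mu_i\rceil$ copies inside $\{i\}\times[L]$. There are at most $2L$ copies in total. Sample $bL$ edges independently, each by drawing a \emph{type} $ij\sim w$ and then uniform copies of $i$ and $j$. For large $n$, the following three events hold simultaneously with positive probability.
\begin{enumerate}
\item Every cut of the copies separates at most a fraction $\OPT(w)+\eps$ of the samples. Indeed, choosing one random copy of each vertex shows that a fixed cut separates a sample with probability at most $\OPT(w)$. By Hoeffding's inequality, the event fails with probability at most $4^Le^{-2L}$.

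\item The empirical distribution of types is within $\eps$ of $w$ in $\ell_1$. The expected distance is at most $n/\sqrt{bL}$.

\item At most a fraction $\eps$ of the samples are parallel to another sample or meet a vertex of degree above $\Delta$. A sample meets a given copy with probability at most $2/L$, so the degree condition affects a sample with probability at most $4b/\Delta\le\eps/4$. Since $w_{ij}^2\le4\mu_i\mu_j$, a sample is repeated with probability at most $bL\sum_{w_{ij}>0}w_{ij}^2/(n_in_j)\le2bn^2/L$. By Markov's inequality, the event fails with probability at most $1/4+o(1)$.
\end{enumerate}
Delete the samples described in item 3. This leaves a simple graph $H$ of maximum degree at most $\Delta$. Its cuts have relative size at most $\OPT(w)+3\eps$, and its type distribution $w'$ satisfies $\|w'-w\|_1\le3\eps$. Adding $|w'_{ij}-w_{ij}|$ to the $ij$ term of $w'(X)-w(X)$ makes that term nonnegative. Hence $w'(X)\sqsupseteq w(X)-3\eps$.

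Next we place all these graphs inside one graph $G$. Its vertices are the pairs $(a,N)$, where $a\in[n]\times[L]$ and $N$ is a set of at most $\Delta$ other elements of $[n]\times[L]$. Join $(a,N)$ and $(a',N')$ if $a\in N'$ and $a'\in N$. Then $G$ has $n^{O(\Delta)}$ vertices, and the vertices $(a,N_H(a))$ induce a copy of $H$. Map $X\subseteq[n]$ to the set of all $(a,N)$ with $a\in X\times[L]$. This set does not depend on $w$, and it cuts a fraction $w'(X)$ of the edges of $H$.

Scaling rows of a slack matrix does not change its psd rank. Lemmas~\ref{lem:red} and~\ref{lem:wmc} therefore give $(c-4\eps,s(c)+4\eps)$-hardness. Rescale $\eps$.
\end{proof}

\section{\Pb{SparsestCut} and \Pb{BalancedSeparator}}\label{sec:sc}

\begin{theorem}\label{thm:sc}
Let $\eps>0$ be small.
\begin{enumerate}
\item There is $k$ such that \Pb{SparsestCut}$(n,k)$ is $(C,S)$-hard for some positive constants with $S/C\ge2-\eps$.
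\item \Pb{SparsestCut}$(n,2)$ is $(C,S)$-hard for some positive constants with $S/C\ge1/\aGW-\eps$.
\end{enumerate}
\end{theorem}

The factor $2$ cannot be increased. It is attained by $O(k\log n)$ rounds of Sherali--Adams \cite{GTW}, an LP of quasipolynomial size.

\begin{theorem}\label{thm:bs}
There are demand functions $d$ on $[n]$, each supported on a matching, with the following property. For every constant $A\ge1$, \Pb{BalancedSeparator}$(n,d)$ is $(C,S)$-hard for some positive constants with $S/C\ge A$.
\end{theorem}

\subsection{\Pb{SparsestCut} with a supply graph of bounded treewidth}

We use the powering operation of \cite{GTW}. Let $F$ be a fixed graph on $\Omega\cup\{a,b\}$, where $a$ and $b$ are nonadjacent terminals. A \emph{base instance} puts capacities on the edges of $F$ and demands on the pairs in $\Omega$. For a cut $X$, write $\capa(X)$ and $\dem(X)$ for the separated capacity and demand. Let $\sep(X)\in\{0,1\}$ indicate whether $X$ separates the terminals.

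The \emph{$\ell$th power} starts from a single link $ab$ of weight $1$. In each of $\ell$ rounds, every link is replaced by a copy of $F$ whose terminals are the ends of the link, in a fixed orientation. The capacities and demands of the copy are scaled by the weight of the link. Its edges become the new links, weighted by their scaled capacities, and its demands are kept. The final links form the supply graph.

The vertex set depends only on $F$ and $\ell$, and has size $|\Omega|^{O(\ell)}$. Suppose that $F$ has a tree decomposition of width $k$ with both terminals in one bag. Then the supply graph has treewidth at most $k$, because that bag of each copy can be attached to a bag containing the replaced link.

A set $Y\subseteq\Omega$ defines a cut $Y^{(\ell)}$ of the power, independently of the weights. This cut separates the two original terminals. In each copy, it puts the vertices of $Y$ on the side of that copy's terminal $a$, and the rest of $\Omega$ on the side of that copy's terminal $b$.

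\begin{lemma}[Powering]\label{lem:pow}
Let $\theta,c>0$ and $\alpha\ge0$. Suppose that every cut of the base instance satisfies
\begin{equation}\label{eq:base}
\sep(X)\le\capa(X),\qquad \dem(X)\le\theta\sep(X)+\capa(X)-\sep(X).
\end{equation}
Then the power has optimum at least $S=1/(\theta\ell+1)$. Moreover, there is $C\le(1+\alpha)^\ell/(c\ell)$, depending only on $\alpha,c,\ell$, such that every $Y$ with $\capa(Y\cup\{a\})=1+\alpha$ satisfies
\[
\val^n(Y^{(\ell)})-C\val^d(Y^{(\ell)})=\frac{(1+\alpha)^\ell}{c}\bigl(c-\dem(Y)\bigr).
\]
\end{lemma}

\begin{proof}
Fix a cut of the power. Let $C_j$ be the weight of the separated links after round $j$, and let $D_j$ be the separated demand created in round $j$. Summing \eqref{eq:base} over the weighted copies gives $C_{j-1}\le C_j$ and $D_j\le\theta C_{j-1}+C_j-C_{j-1}$. Hence $\sum_jD_j\le(\theta\ell+1)C_\ell$.

For the cut $Y^{(\ell)}$, we have $C_j=(1+\alpha)^j$ and $D_j=C_{j-1}\dem(Y)$. Take $C=(1+\alpha)^\ell/\bigl(c\sum_{j=0}^{\ell-1}(1+\alpha)^j\bigr)$.
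\end{proof}

For the factor $2$ we need one more property of the construction in Section~\ref{sec:mc}.

\begin{lemma}\label{lem:low}
For all $L,\zeta>0$ there is $\delta>0$, independent of $q$, such that the following holds for games of optimum at most $\delta$. Every cut $X$ with $\E_v\Inf(f_v)\le L$ satisfies $w_1(X)\le1/2+2\zeta$.
\end{lemma}

\begin{proof}
Take $j$ from Theorem~\ref{thm:fri} for the parameters $L/\zeta$ and $\zeta$. Put $\tau=\zeta^2/j$ and $\delta=\zeta\tau^2/(4j)$. By Markov's inequality and Lemma~\ref{lem:dec}, a random constraint has both $\Inf(f_v)\le L/\zeta$ and $\max_i\Inf_i^{\le j}(g_u)\le\tau$ with probability at least $1-2\zeta$.

In that case $g_u$ has covariance at most $\sqrt{j\tau}=\zeta$ with every $\pm1$-valued function of $j$ coordinates. So it has covariance at most $2\zeta$ with $x\mapsto f_v(x\circ\psi)$. In the remaining cases this covariance is at most $1$. Averaging over constraints gives $\E_u\Var(g_u)\le4\zeta$. Finally $\E_xg_u(x)g_u(-x)\ge-\Var(g_u)$, and \eqref{eq:cut} applies.
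\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
In both parts, the base demand is a probability distribution on pairs in $\Omega$, where loops are never separated and can be ignored. Let $\mu$ be the law of a random endpoint. Join each $\omega\in\Omega$ to both terminals by edges of capacity $\mu(\omega)$.

If $\sep(X)=0$, we may assume $a,b\notin X$. Then $\dem(X)\le2\mu(X)\le\capa(X)$, so \eqref{eq:base} holds. If $\sep(X)=1$, the terminal edges contribute exactly $1$ to $\capa(X)$.

\emph{Part 2.} By Lemma~\ref{lem:wmc}, \Pb{WeightedMaxCut} is $(c,\theta)$-hard with $c/\theta$ arbitrarily close to $1/\aGW$. Use a sound instance $w$ as the demand, and add no further edges. The bags $\{a,b,\omega\}$ give width $2$, and \eqref{eq:base} holds because $\OPT(w)\le\theta$. By Lemma~\ref{lem:pow} with $\alpha=0$, the slack matrix of \Pb{SparsestCut} contains a positive multiple of the matrix $c-w(Y)$. The factor is $S/C\ge c\ell/(\theta\ell+1)$, which tends to $c/\theta$ as $\ell\to\infty$.

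\emph{Part 1.} Fix a large $\ell$ and a small $\zeta$, and put $\alpha=\ell^{-2}$. Take $\delta$ from Lemma~\ref{lem:low} with $L=1/\alpha$. Then take $q$ such that \Pb{UniqueGames}$(n,q)$ is $(1-\zeta,\delta)$-hard. For a sound game, use the demand $w_1$. Whenever $x$ and $x'$ differ in one coordinate, add an edge of capacity $2\alpha\mu(v,x)$ between $(v,x)$ and $(v,x')$. The bags formed by one cube and both terminals give width $k=2^q+1$.

A cut with $\sep(X)=1$ has $\capa(X)=1+\alpha\E_v\Inf(f_v)$. If $\E_v\Inf(f_v)>1/\alpha$, then $\dem(X)\le1\le\capa(X)-1$. Otherwise $\dem(X)\le1/2+2\zeta$ by Lemma~\ref{lem:low}. So \eqref{eq:base} holds with $\theta=1/2+2\zeta$.

Every cut $\sigma^*\cup\{a\}$ has capacity $1+\alpha$. By Lemma~\ref{lem:pow} with $c=1-2\zeta$, the slack matrix of \Pb{SparsestCut} contains a positive multiple of $c-w_1(\sigma^*)$. By Lemma~\ref{lem:dict},
\[
2\bigl(1-\zeta-\val(\sigma)\bigr)=c-w_1(\sigma^*)+R,
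\]
where $R$ has nonnegative rank at most $(2nq)^3$. Hardness follows as in Lemma~\ref{lem:red}. The factor satisfies
\[
\frac SC\ge\frac{(1-2\zeta)\ell}{\bigl((1/2+2\zeta)\ell+1\bigr)(1+\ell^{-2})^\ell},
\]
and the right side tends to $2$ as $\ell\to\infty$ and $\zeta\to0$.
\end{proof}

\subsection{\Pb{BalancedSeparator} with a demand graph of treewidth one}

The next reduction uses the exact balance threshold in the definition of the problem. It makes no claim about bicriteria approximation.

\begin{proof}[Proof of Theorem~\ref{thm:bs}]
Take vertices $a,b$ and $i^+,i^-$ for $i\in[m]$. Put demand $1$ on each pair $i^+i^-$ and demand $3m$ on $ab$. A cut is feasible if and only if it separates $ab$ or separates all the pairs $i^+i^-$.

Given a \Pb{WeightedMaxCut} instance $w$ on $[m]$, put capacity $1$ on $ab$ and capacity $w_{ij}$ on $i^+j^-$ for $i<j$. Map $Y\subseteq[m]$ to the feasible cut $\{i^+:i\in Y\}\cup\{i^-:i\notin Y\}$, which costs $1-w(Y)$. Every feasible cut either costs at least $1$, or has this form up to complementation. So the optimum is $1-\OPT(w)$.

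Put $C=1-c+\eps$ and $S=1-s(c)-\eps$. The resulting slack matrix contains the slack matrix of Lemma~\ref{lem:wmc}. As $c\to1$ we have $1-s(c)\sim\frac2\pi\sqrt{1-c}$. So $S/C$ is arbitrarily large for suitable $c$ and $\eps$.
\end{proof}

\section{\Pb{Matching} over $3$-regular graphs needs exponential size}\label{sec:pm}

In \Pb{Matching}$(G)$, the solutions are the perfect matchings $M$ of $G$, the instances are the subgraphs $H$ of $G$, and the value is $|M\cap E(H)|$. In this section $\delta(U)$ denotes the set of edges leaving $U$.

\begin{theorem}\label{thm:pm}
There is an absolute constant $\gamma>0$ such that, for all large even $n$, some $3$-regular graph $G$ on $n$ vertices satisfies
\[
\fc\Bigl(\Pb{Matching}(G),\ \Bigl\lfloor\frac{|V(H)|}2\Bigr\rfloor+\frac{1-\eps}2,\ \OPT(H)\Bigr)\ge\eps\,2^{\gamma n}-1
\]
for all $0<\eps\le1$. The perfect matching polytope of $G$ has linear and semidefinite extension complexity $2^{\Theta(n)}$.
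\end{theorem}

\subsection{A parity system and its realization by matchings}

There is a constant $h>0$ such that, for all large even $m$, some $3$-regular graph $T$ on $[m]$ has $|\delta(S)|\ge h|S|$ whenever $|S|\le m/2$ (see \cite{HLW}). Fix charges $\ell_v\in\F$ with odd sum, and write $\ell(S)=\sum_{v\in S}\ell_v$. Put
\[
\Sigma_v=\Bigl\{b_v\in\F^{\delta(v)}:\sum_eb_{v,e}=\ell_v\Bigr\},\qquad\Sigma=\prod_v\Sigma_v.
\]
For $b\in\Sigma$, let $\varphi(b)$ be the number of edges $e=uv$ with $b_{u,e}\ne b_{v,e}$.

Two fixed edges at $v$ identify $\Sigma_v$ with $\F^2$. Functions on $\Sigma$ thus expand in $4^m$ characters $\chi_a$. The \emph{degree} $|a|$ is the number of vertices $v$ with $a_v\ne0$. For a matrix-valued function $G$, let $\|G\|^2=\E\|G(\cdot)\|_F^2$. Write $G^{\le D}$ and $G^{>D}$ for its parts of degree at most $D$ and above $D$. We take $D=\lfloor hm/24\rfloor$.

\begin{lemma}[After \cite{Gri}]\label{lem:pe}
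There is a linear functional $\mathcal L$ on real functions on $\Sigma$ such that $\mathcal L1=1$, $\mathcal L\varphi=0$, $|\mathcal Lf|\le4^m\E|f|$ for all $f$, and $\mathcal L(g^2)\ge0$ for all $g$ of degree at most $D$.
\end{lemma}

\begin{proof}
For $x\in\F^{E(T)}$ and $F\subseteq E(T)$, let $x_F=(-1)^{\sum_{e\in F}x_e}$. Set $\widetilde\E x_F=(-1)^{\ell(S)}$ if $F=\delta(S)$ with $|S|\le m/6$, and $\widetilde\E x_F=0$ otherwise. Such an $S$ is unique because $T$ is connected. Extend $\widetilde\E$ linearly.

Call two sets $F,F'$ of size at most $hm/12$ equivalent if $F\triangle F'$ is a cut. By expansion, the smaller side of this cut has at most $m/6$ vertices. Fix $F_0$ in a class, and for $F$ in that class write $F\triangle F_0=\delta(S_F)$ with $|S_F|\le m/6$. Then $S_F\triangle S_{F'}$ is the smaller side of $F\triangle F'$, so
\[
\widetilde\E x_Fx_{F'}=(-1)^{\ell(S_F)}(-1)^{\ell(S_{F'})}.
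\]
Entries between different classes vanish. Thus $\widetilde\E$ is nonnegative on squares of polynomials of degree at most $hm/12$.

Let $b(x)\in\Sigma$ agree with $x$ on the two fixed edges at each vertex, and define $\mathcal Lf=\widetilde\E f(b(x))$. Each $\chi_a(b(x))$ is a monomial $x_F$ with $|F|\le2|a|$. This gives positivity and $|\mathcal L\chi_a|\le1$, and hence the norm bound. For $e=uv$, the function $(-1)^{b_{u,e}(x)+b_{v,e}(x)}$ equals $(-1)^{\ell(S)}x_{\delta(S)}$ for some $S\subseteq\{u,v\}$. Its value under $\widetilde\E$ is $1$, so $\mathcal L\varphi=0$.
\end{proof}

Fix constants $k\ge4$ and an odd $q\ge k^2$. Replace each vertex $v$ of $T$ by a \emph{cell} of $q$ vertices. Let $k_v\in\{k,k+1\}$ have parity $\ell_v$, and let $X_v$ be the family of $k_v$-subsets of the cell. An element $y\in Y_v$ consists of three distinct \emph{terminals} in the cell, one for each edge at $v$, and a perfect matching of the rest of the cell. Both $X_v$ and $Y_v$ carry the uniform measure.

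For $y\in Y_v$ and $b\in\Sigma_v$, sample a set in $X_v$ as follows. Take the terminals of the edges $e$ with $b_e=1$, say $j$ of them, and add $(k_v-j)/2$ distinct random pairs of the matching. Write $K_{y,b}f$ for the expectation of $f$ on this set.

\begin{lemma}\label{lem:cell}
For every $\lambda\ge1$ one can choose $k$ and $q$, independently of $m$, such that for all $v$, all $b\in\Sigma_v$ and all $f\colon X_v\to\mathbb R$,
\[
\E_y(K_{y,b}f-\E f)^2\le\lambda^{-2}\,\E f^2.
\]
\end{lemma}

\begin{proof}
Assume $\E f=0$ and $\E f^2=1$, and write $t=k_v$. Let $\phi_i$ be the mean of $f(z)f(z')$ over the pairs with $|z\cap z'|=i$. By Cauchy--Schwarz, $|\phi_i|\le1$.

The left side equals $\E f(z)f(z')$ for two samples that are independent given $y$. Their joint law is invariant under permutations of the cell. They intersect in exactly $j$ points unless they share a matching pair, which has probability at most $t^2/q$. So the left side is at most $\phi_j+2t^2/q$.

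Define $F$ on $[q]^t$ by $F(x)=f(\{x_1,\dots,x_t\})$ if the entries are distinct, and by $F(x)=0$ otherwise. This function is symmetric, with mean zero and second moment at most $1$. Let $x,x'$ be uniform tuples that share their first $j$ entries and are otherwise independent. The orthogonal (Efron--Stein) decomposition $F=\sum_SF_S$ gives
\[
\E F(x)F(x')=\sum_{\emptyset\ne S\subseteq[j]}\|F_S\|_2^2\le j/t,
\]
because $\binom ji/\binom ti\le j/t$ for $i\ge1$. The same expectation equals $\sum_ip_i\phi_i$, with $p_i\ge0$, $\sum_ip_i\le1$ and $p_j\ge1-2t^2/q$. Hence $\phi_j\le j/t+4t^2/q$.

Altogether the left side is at most $3/k+6(k+1)^2/q$. Choose $k$ large, and then $q$ large.
\end{proof}

\subsection{Low-degree square roots}

For $y\in\prod_vY_v$ and $b\in\Sigma$, let $K_{y,b}$ sample independently in all cells. Fix $k$ and $q$ as in Lemma~\ref{lem:cell}.

\begin{lemma}\label{lem:root}
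Let $B$ map $\prod_vX_v$ to psd $r\times r$ matrices of trace at most $1$. Then there are matrix-valued functions $G_y$ on $\Sigma$ with
\[
G_y(b)^\top G_y(b)=K_{y,b}B,\qquad \E_y\|G_y^{>D}\|^2\le6^m\sqrt r\,\lambda^{-D}.
\]
\end{lemma}

\begin{proof}
We use the following inequality of Powers--St{\o}rmer type, for psd matrices $P$ and $Q$:
\begin{equation}\label{eq:ps}
\|(\sqrt P-\sqrt Q)^2\|_F\le\|P-Q\|_F.
\end{equation}
To verify it, let $u$ be a unit eigenvector of $\sqrt P-\sqrt Q$ with eigenvalue $t$. Then $|u^\top(P-Q)u|=|t|\,u^\top(\sqrt P+\sqrt Q)u\ge t^2$. Sum the squares over an orthonormal eigenbasis.

\emph{One cell.} Let $B$ be any psd-valued function on $X_v$, of any matrix size, and put $\bar B=\E B$. For $y\in Y_v$, expand the symmetric square root as
\[
G(b)=(K_{y,b}B)^{1/2}=\sum_{a\in\F^2}\chi_a(b)G_a.
\]
Let $R$ be the block row with entries $\lambda^{|a|/2}G_a$, where $|a|\in\{0,1\}$, and put $W=R^\top R$. Let $J(b)$ be the block column with entries $\lambda^{-|a|/2}\chi_a(b)\,\mathrm{Id}$. Then
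\begin{equation}\label{eq:one}
K_{y,b}B=J(b)^\top WJ(b).
\end{equation}
By Parseval's identity, $G_0^2\preceq\E_bK_{y,b}B$ and $\sum_{a\ne0}G_a^2\preceq\E_b(G(b)-\bar B^{1/2})^2$. The Frobenius norm is monotone on psd matrices, so \eqref{eq:ps} gives
\[
\|W\|_F=\|RR^\top\|_F=\Bigl\|G_0^2+\lambda\sum_{a\ne0}G_a^2\Bigr\|_F
\le\|\bar B\|_F+(1+\lambda)\,\E_b\|K_{y,b}B-\bar B\|_F.
\]
Applying Lemma~\ref{lem:cell} to each matrix entry, we obtain
\begin{equation}\label{eq:nine}
\E_y\|W\|_F^2\le9\,\E\|B\|_F^2.
\end{equation}

\emph{All cells.} Apply this construction in the first cell, separately for each choice of sets in the other cells. For fixed $y_1$, the result is a psd-valued function of those sets. Apply the construction to it in the second cell, and continue. The matrices $J(b)$ in \eqref{eq:one} do not depend on the function being processed, so they can be taken outside all later averages. We end with psd matrices $W_y$ of size $4^mr$ such that
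\[
K_{y,b}B=J(b)^\top W_yJ(b),\qquad \E_y\|W_y\|_F^2\le9^m,
\]
where the blocks of $J(b)$ are now indexed by all $4^m$ characters. The second relation follows from \eqref{eq:nine} and $\|B\|_F\le1$.

Put $G_y(b)=W_y^{1/2}J(b)$. Its Fourier coefficients satisfy
\[
\sum_a\lambda^{|a|}\|\widehat G_y(a)\|_F^2=\tr W_y\le2^m\sqrt r\,\|W_y\|_F.
\]
Taking the expectation over $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pm}]
Choose a constant $\lambda$ with $\lambda^{D/2}\ge40^m$ for all large $m$. This fixes $k$ and $q$. Let $\Gamma$ be the graph on the $mq$ cell vertices in which two vertices are adjacent if their cells are equal or adjacent in $T$. It is regular of the constant odd degree $4q-1$.

Let $r$ be the psd rank of the matrix $|M\cap\delta(U)|-\eps$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of $\Gamma$. Write its entries as $\tr(B_UA_M)$. By a standard rescaling (cf.\ \cite{BDP}), we may assume
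\[
\tr B_U\le1,\qquad \tr A_M\le rmq.
\]
Indeed, by minimality of $r$, the convex hull of the $B_U$ contains a nonsingular matrix. Change basis so that the identity maximizes the determinant over this hull. Differentiating the determinant gives $\tr B_U\le r$. Also, $\tr A_M$ is an average of entries of the matrix, so it is at most $mq$. Now divide each $B_U$ by $r$ and multiply each $A_M$ by $r$.

Every element of $\prod_vX_v$ is an odd vertex set, because the charges have odd sum. Every $y\in\prod_vY_v$ defines a perfect matching $M_y$ of $\Gamma$: take the matchings inside the cells, and join the two terminals of each edge of $T$. A set sampled from $K_{y,b}$ is crossed by exactly $\varphi(b)$ edges of $M_y$. Lemma~\ref{lem:root} therefore gives
\[
\varphi(b)-\eps=\tr\bigl(A_{M_y}K_{y,b}B\bigr)=\|G_y(b)A_{M_y}^{1/2}\|_F^2.
\]
Let $P_y(b)=\|G_y^{\le D}(b)A_{M_y}^{1/2}\|_F^2$. This is a sum of squares of functions of degree at most $D$, so $\mathcal LP_y\ge0$. Since $\|G_y^{\le D}\|\le\|G_y\|\le1$, Cauchy--Schwarz yields
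\[
\E_b|P_y(b)-\varphi(b)+\eps|\le2rmq\,\|G_y^{>D}\|.
\]
Using Lemmas~\ref{lem:pe} and~\ref{lem:root}, and $4\sqrt6<10$, we conclude that
\[
\eps\le\E_y\mathcal L(P_y-\varphi+\eps)
\le4^m\cdot2rmq\,\bigl(6^m\sqrt r\,\lambda^{-D}\bigr)^{1/2}
\le2mq\,r^{5/4}\,4^{-m}.
\]
Thus $r\ge\eps2^m$ for large $m$.

It remains to lower the degree, for which we use the cycle gadget of \cite[Section 5]{BPR}. Replace each vertex of $\Gamma$ by a cycle of length $4q-1$, and attach one of its edges to each cycle vertex. The resulting graph $G$ is $3$-regular and has $mq(4q-1)=O(m)$ vertices. Each perfect matching $M$ of $\Gamma$ extends along the cycles to a perfect matching $M^*$ of $G$. Each odd set $U$ gives an odd union of cycles $U^*$, with $|M^*\cap\delta(U^*)|=|M\cap\delta(U)|$. The slack of the instance $G[U^*]$ at $M^*$ is
\[
\frac{|U^*|-1}2+\frac{1-\eps}2-\frac{|U^*|-|M\cap\delta(U)|}2=\frac{|M\cap\delta(U)|-\eps}2.
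\]
So \eqref{eq:fact} gives the stated bound. Other even values of $n$ are reached by adding a $3$-regular component of bounded size that has a perfect matching.

An extension of the perfect matching polytope is a formulation with $\eps=1$, so it has size $2^{\Omega(n)}$. Conversely, the polytope has at most $2^{3n/2}$ vertices, and hence a linear extension of that size.
\end{proof}

\end{document}
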